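# Entropy Bounds for Transformer Networks with Unconstrained Weights and Application to Optimal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study softmax Transformer networks whose weights are arbitrary real numbers. Existing capacity bounds for these networks grow quadratically in the number $N$ of parameters. This led Jiao, Lai, Sun, Wang and Yan to a suboptimal regression rate, whose improvement they posed as an open problem. First, we prove that the bracketing entropy under Lebesgue measure is $O(N\log(N/\delta))$. The bound holds for any fixed embedding dimension, number of heads and number of attention layers. It requires that the feed-forward widths preceding the last attention layer have product $O(N^{1/d})$, where $d$ is the input dimension. The network constructed by those authors satisfies this condition. Second, we deduce that the rate $N^{-\gamma/d}$ for approximating $\gamma$-Hölder functions is optimal for such networks up to a logarithm, however large the weights. Lastly, we show that unconstrained least squares attains the minimax rate $m^{-2\gamma/(2\gamma+d)}$ up to logarithms, for every $\gamma>0$, from $m$ independent or geometrically $\beta$-mixing observations.

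## 1 Introduction

The approximation power of Transformers [26] is now fairly well documented. They are universal approximators [32], even with one attention layer [16]. Jiao, Lai, Sun, Wang and Yan [14] made this quantitative. For $\gamma\le1$, a Transformer of fixed depth with $N$ parameters approximates $\gamma$-Hölder functions of $d$ variables with error $O(N^{-\gamma/d})$. Lai and Sun [20] treated all $\gamma>0$.

Much less is known about the capacity of these networks, which governs both their statistical error and the limits of their approximation power. When the weights are bounded, one can discretize them. In this way [20] obtained the minimax regression rate, with feed-forward weights of polynomial size and attention weights of logarithmic size.

When the weights are free, the usual tool is the VC-dimension. At fixed depth it is nearly linear in $N$ for ReLU networks [3] and for hard attention [29]. For softmax attention, the available bounds [9, 13, 14] rest on the theorem of Karpinski and Macintyre [17] and are at least quadratic in $N$. For this reason, [14] obtained the regression rate $m^{-\gamma/(\gamma+d)}$ in place of the optimal $m^{-2\gamma/(2\gamma+d)}$, and asked whether the gap can be reduced. The same obstacle is reported in [13]. It also leaves room for the possibility that very large weights, combined with exponentials, give faster approximation than $N^{-\gamma/d}$.

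We address both questions by using an assumption already present in [14]: the inputs have a bounded density. Our contributions are the following.

- We prove a bracketing entropy bound of order $N\log(N/\delta)$ for Transformers with any fixed number of nested softmax layers and no restriction on any weight. The feed-forward layers after the last attention layer may be arbitrarily wide. The widths before it must have product $O(N^{1/d})$.

- We determine the approximation rate of these networks up to a logarithmic factor. In particular, no choice of weights in the network constructed in [14] improves the exponent obtained there.

- We prove that truncated least squares over that network, with all weights free, is minimax optimal up to logarithms. The same holds for the one-layer hypothesis class of [14] and, with suitable widths, for every fixed depth $L\ge2$ and every $\gamma>0$.

We do not improve the VC-dimension bound itself, and we do not settle the case where several attention layers alternate with equally wide feed-forward layers.

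### 1.1 Organization

Section 2 describes the networks and states the three theorems. Section 3 compares them with earlier work and explains what remains open. Section 4 contains the proofs.

## 2 Summary of Results

*Notation.* An input is a sequence of $n\ge2$ tokens in $[0,1]^{d_x}$. We put $d=d_xn$ and identify the input space with $\Omega=[0,1]^d$. Measure means Lebesgue measure unless another law is named. We write $[s]=\{1,\dots,s\}$ and $\operatorname{sgn}0=0$. The entrywise ReLU is $\sigma_R$, the column-wise softmax is $\sigma_S$, and $\mathcal C_Bt=\max\{-B,\min\{t,B\}\}$ is truncation at level $B$. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

For $\gamma>0$, $\mathcal H^\gamma$ is a ball of fixed positive radius in the Hölder space $C^{s,\gamma-s}(\Omega)$, where $s=\lceil\gamma\rceil-1$. A bracket $[g_-,g_+]$ is the set of functions lying between $g_-$ and $g_+$ everywhere on $\Omega$, and its size is $\int_\Omega(g_+-g_-)$. We denote by $\mathcal N_{[\,]}(\delta,\mathcal G)$ the least number of brackets of size at most $\delta$ that cover $\mathcal G$.

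### 2.1 Entropy of Transformer Networks

We use the architecture of [14], but record the width of each feed-forward layer separately. Starting from $Z_0=E_{in}X+P\in\mathbb R^{D\times n}$, layer $l\in[L]$ computes
$$
\begin{aligned}
Y_l&=Z_{l-1}+\sum_{h=1}^H W^{(O)}_{h,l}W^{(V)}_{h,l}Z_{l-1}\,\sigma_S\Big[\big(W^{(K)}_{h,l}Z_{l-1}\big)^\top W^{(Q)}_{h,l}Z_{l-1}\Big],\\
Z_l&=Y_l+W^{(2)}_l\sigma_R\big[W^{(1)}_lY_l+b^{(1)}_l\mathbf 1_n^\top\big]+b^{(2)}_l\mathbf 1_n^\top .
\end{aligned}
$$
Each head has size $S$, and the feed-forward sublayer has $W_l\ge1$ hidden units. The output is $f(X)=\langle E_{out}Z_L,E\rangle$.

We also fix $\ell\in[L]$ and omit attention after layer $\ell$, so that $Y_l=Z_{l-1}$ for $l>\ell$. The standard architecture has $\ell=L$.

Let $\mathcal F$ be the class of functions obtained when all matrices and biases range over all real values. The integers $d_x,n,D,H,S,L,\ell$ are fixed, and constants may depend on them. The widths may grow, and the number of parameters satisfies $N\asymp W_1+\dots+W_L$. Define
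$$
V=N+(W_1W_2\cdots W_{\ell-1})^d,
$$
where the empty product is $1$.

**Theorem 1.** *For all widths, all $B\ge1$ and all $\delta\in(0,1/2]$,*
$$
\log\mathcal N_{[\,]}(\delta,\mathcal C_B\mathcal F)\lesssim V\log\frac{VB}{\delta}.
$$

When $V\asymp N$, this is the order one would get by discretizing $N$ polynomially bounded weights. The pseudo-dimension bound of [14] has $N^2$ in place of $V$.

### 2.2 Optimal Approximation Rates

We single out three architectures. Each has $V\asymp N$.

- **(A)** $\gamma\le1$, $D=d_x$, $H=S=1$, $L=\ell=2$, $W_1=2d(K+1)$ and $W_2=5nK^d$, for an integer $K\ge2$. These are the sizes used in the construction of [14, Section 4.1]. Here both attention layers are trainable.
- **(B)** $\gamma<(d+3)/2$ and $L=\ell=1$, with $D,H,S$ sufficiently large constants. This is the one-layer hypothesis class of [14].
- **(C)** $\gamma>0$ and $L\ge\ell\ge2$ are arbitrary, and $D,H,S$ are sufficiently large constants depending on $\gamma$. The widths satisfy $W_L=\max_lW_l$ and $W_1\cdots W_{\ell-1}\lesssim W_L^{1/d}$.

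**Theorem 2.** *For every architecture, every $\gamma>0$ and every $p\in[1,\infty]$,*
$$
\sup_{f^*\in\mathcal H^\gamma}\ \inf_{f\in\mathcal F}\|f-f^*\|_{L^p(\Omega)}\gtrsim (V\log V)^{-\gamma/d}.
$$
*The left side is $\lesssim N^{-\gamma/d}$ in case (A) for $p<\infty$, and in cases (B) and (C) for all $p$.*

The new assertion is the lower bound. The upper bound in case (A) is due to [14], and in the other two cases we derive it from [30]. These upper bounds also show that the linear dependence on $N$ in Theorem 1 cannot be lowered to a smaller power.

### 2.3 Nonparametric Regression

Let $(x_t)$ be a stationary sequence in $[0,1]^{d_x}$. Its mixing coefficient $\beta(b)$ is the total variation distance between the joint law of $(x_t)_{t\le0}$ and $(x_t)_{t\ge b}$ and the product of their laws. As in [14], we assume that the law $\Pi$ of the window $X_t=(x_{t-n+1},\dots,x_t)$ has a bounded density. We observe
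$$
y_t=f^*(X_t)+\varepsilon_t,\qquad t=n,\dots,m,
$$
where $f^*\in\mathcal H^\gamma$. The errors are i.i.d., independent of the covariate sequence, and satisfy $\mathbb Ee^{s\varepsilon_t}\le e^{\sigma^2s^2/2}$ for some $\sigma>0$ and all $s\in\mathbb R$.

Let $\mathcal R_m(f)$ be the average of $(f(X_t)-y_t)^2$ over the sample. Its infimum over $\mathcal F$ need not be attained, so let $\hat f_m\in\mathcal F$ be any estimator with
$$
\mathcal R_m(\hat f_m)\le\inf_{f\in\mathcal F}\mathcal R_m(f)+1/m .
$$
Take $B_m\asymp\log m$, and write $\mathcal E_m=\mathbb E\|\mathcal C_{B_m}\hat f_m-f^*\|^2_{L^2(\Pi)}$ for the expected excess risk.

**Theorem 3.** *For every architecture, all sufficiently large $m$ and every integer $b\ge1$,*
$$
\mathcal E_m\lesssim\inf_{f\in\mathcal F}\|f-f^*\|^2_{L^2(\Omega)}+(\log m)^2\Big(\frac{bV\log(mV)}{m}+\beta(b)\Big).\tag{1}
$$
*In each of the cases (A), (B) and (C), the following bounds hold uniformly over $f^*\in\mathcal H^\gamma$.*

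- *If the $x_t$ are i.i.d. and $N\asymp m^{\frac d{2\gamma+d}}$, then*
$$\mathcal E_m\lesssim m^{-\frac{2\gamma}{2\gamma+d}}(\log m)^3.$$
- *If $\beta(b)\le\beta_0\exp(-\beta_1b^r)$ with $\beta_1,r>0$, and $N\asymp m^{\frac d{2\gamma+d}}$, then*
$$\mathcal E_m\lesssim m^{-\frac{2\gamma}{2\gamma+d}}(\log m)^{3+1/r}.$$
- *If $\beta(b)\le\beta_0b^{-r}$ with $r>0$, and $N\asymp m^{\frac{rd}{2(r+1)\gamma+rd}}$, then*
$$\mathcal E_m\lesssim m^{-\frac{2r\gamma}{2(r+1)\gamma+rd}}(\log m)^3.$$

The first two exponents are minimax optimal [24]. The third is larger than those obtained for Transformers in [14] and for recurrent networks in [15], but we do not claim that it is optimal. Table 1 gives a comparison.

**Table 1.** Regression rates for softmax Transformers, omitting logarithms.

| Reference | Weights | Smoothness | Data | Rate |
|---|---|---|---|---|
| [14] | unconstrained | $\gamma\le1$ | i.i.d. or geometric mixing | $m^{-\gamma/(\gamma+d)}$ |
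| [14] | unconstrained | $\gamma\le1$ | algebraic mixing | $m^{-r\gamma/((r+2)\gamma+(r+1)d)}$ |
| [20] | bounded | $\gamma>0$ | i.i.d. | $m^{-2\gamma/(2\gamma+d)}$ |
| Theorem 3 | unconstrained | $\gamma>0$ | i.i.d. or geometric mixing | $m^{-2\gamma/(2\gamma+d)}$ |
| Theorem 3 | unconstrained | $\gamma>0$ | algebraic mixing | $m^{-2r\gamma/(2(r+1)\gamma+rd)}$ |

## 3 Discussions and Related Works

**Capacity of networks with exponential operations.** The method of [17], also presented in [2], evaluates a network at about $N$ inputs and counts the solutions of the resulting equations in the parameters. These equations contain on the order of $N$ exponentials, even if a single evaluation uses only a few. Khovanskii's bound [18] then gives $2^{O(N^2)}$.

Bartlett and Williamson [4] avoided this loss for two-layer sigmoid networks with bounded integer inputs, by a substitution that turns exponentials into monomials. That substitution does not handle nested exponentials. In our proof, the geometry of the exponential function is applied only to formulas of bounded size, and every step whose size grows with $N$ concerns polynomials.

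The paper [25] asks whether attention can improve on the approximation rates of feed-forward networks. For Hölder classes and the architectures with $V\asymp N$, Theorem 2 shows that it cannot improve the exponent.

**Origins of the tools.** Refining a partition of the parameters layer by layer is the method of [3]. Lemma 1 is a quantitative form, for definable families, of the bracketing theorem in [1], and its count of boundary cells is standard [31]. Lemma 2 plays the role of a preparation theorem [11]. Its proof uses the division and differentiation scheme familiar from disconjugate equations [22]. Lemma 3 is a uniform inequality of Bochnak–Łojasiewicz type, proved by the curve selection argument of [19]. Lemma 4 adapts the principle that finite transcendence degree bounds the rank of a Hardy field [23]. To our knowledge, Proposition 1, which combines these tools with Siegel's lemma, is new.

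**Assumptions on the widths and the input law.** The term $(W_1\cdots W_{\ell-1})^d$ counts the activation patterns of the layers preceding the last attention layer. If $\ell\ge2$ and all widths equal $W$, this term is at least $W^2$, and Theorem 1 gives no improvement. This includes the class obtained from (A) by enlarging its first layer to width $W_2$, as is done in [14]. For that larger class the problem remains open.

The difficulty is that a wide early layer can make the attention scores constant on very many regions. Randomness of the input then gives no protection against near cancellations between exponentials and parameters. For a similar reason, our argument gives no distribution-free VC-dimension bound. We also do not track how the constants depend on the fixed sizes.

## 4 Proofs

A set or function is *definable* if it is first-order definable in the real field with exponentiation. This structure is o-minimal [28]. A *definable family* is one that is definable jointly in its argument and a parameter of fixed dimension. An *elementary family* is computed from its argument and parameter by a fixed finite sequence of operations $+,-,\times,\div,\exp$, wherever no divisor vanishes. Elementary families are definable.

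Constants denoted by $C,A,T$ may depend on the families involved and on fixed degrees, but never on the value of a parameter. We use the following known facts.

- **(F1)** Derivatives, limits, infima and suprema of definable families are definable. From a definable family of nonempty sets one can select points definably [10].
- **(F2)** The members of a definable family of sets have at most $C$ connected components. For a definable family of functions of one variable, each domain splits into at most $C$ points and open intervals on which the function is $C^2$, weakly monotone and of constant sign. The splitting is definable in the parameter [10].
- **(F3)** Any $s$ members of a definable family of subsets of $\mathbb R^q$ produce at most $Cs^q$ distinct membership patterns on $\mathbb R^q$ [5].
- **(F4)** Any $s$ real polynomials of degree at most $\Delta\ge1$ in $N$ variables take at most $(8e\Delta s)^N$ sign vectors in $\{-1,0,1\}^s$ [12, 27].
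- **(F5)** Consider a homogeneous linear system with $u$ unknowns, at most $u/2$ equations, and integer coefficients of modulus at most $M\ge1$. It has a nonzero integer solution with entries of modulus at most $uM$. This is Siegel's lemma [7, Section 2.9].

The *length* of a polynomial is the sum of the moduli of its coefficients.

### 4.1 Proof of Theorem 1

The main step is the following statement.

**Proposition 1.** *Let $z(x;\alpha)\in\mathbb R^k$ be an elementary family defined for all $x$ and $\alpha$, and fix $\Delta$. Let $\Gamma\ge2$, let $N,R,P\le\Gamma$ be positive integers, and let $\rho:[P]\to[R]$. Let $h_1,\dots,h_P:\mathbb R^N\to\mathbb R^k$ have coordinates that are integer polynomials of degree at most $\Delta$ and length at most $\Gamma$. For $\omega=(\theta,\alpha_1,\dots,\alpha_R)$, put*
$$
f_p(x;\omega)=h_p(\theta)\cdot z(x;\alpha_{\rho(p)}).
$$
*Then the set of all $\omega$ splits into at most $\Gamma^{C(N+R)}$ classes with the following property. Each class has an exceptional Borel set in $\Omega$ of measure at most $1/\Gamma$, outside which $\operatorname{sgn}f_p(x;\omega)$ is the same for all members $\omega$, for every $p$.*

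The proof has three parts. Lemma 2 writes $f_p$ as a short sum with little cancellation at most inputs, so that only the approximate ratios of its terms matter. Lemmas 3–5 bring these ratios into a bounded range using a bounded number of logarithms. Lemmas 1 and 6 count the resulting descriptions.

**Lemma 1.** *Let $(A_{\alpha,\tau})$ be a definable family of subsets of $\Omega$, let $\mathcal T$ be a finite nonempty set of values of $\tau$, and let $\delta\in(0,1/2]$. The parameters $\alpha$ split into at most $(|\mathcal T|/\delta)^C$ classes. For each class there is a Borel set of measure at most $\delta$ outside which $A_{\alpha,\tau}$ does not depend on the member $\alpha$, for any $\tau\in\mathcal T$.*

*Proof.* Divide $\Omega$ into $M^d$ closed grid cells. Call a cell or face *mixed* if it meets both $A_{\alpha,\tau}$ and its complement. In a mixed cell, take a mixed face of least dimension $j$. Then $j\ge1$.

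If $j=1$, this edge contains a boundary point of the trace of $A_{\alpha,\tau}$ on its grid line. If $j\ge2$, the boundary of the face lies entirely in the set or entirely in its complement. The interior of the face then contains a whole component of the trace of the other one on its grid $j$-plane. By (F2), each grid line or plane contains at most $C$ such faces. Hence there are at most $CM^{d-1}$ mixed cells.

Classify $\alpha$ by recording, for each cell and each $\tau\in\mathcal T$, whether the cell is inside $A_{\alpha,\tau}$, disjoint from it, or mixed. By (F3), applied in the space of $\alpha$, there are at most $(M|\mathcal T|)^C$ classes. The mixed cells of a class have total measure at most $C|\mathcal T|/M$. Take $M=\lceil C|\mathcal T|/\delta\rceil$. $\square$

**Lemma 2.** *Let $z(\cdot;\alpha):\Omega\to\mathbb R^k$ be a definable family. For every $\alpha$ there are invertible matrices $U_1,\dots,U_T$ with the following property. For every $h\in\mathbb R^k$ and $\delta\in(0,1/2]$, and all $x$ outside a set of measure at most $\delta$, some $U\in\{U_1,\dots,U_T\}$ satisfies*
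$$
\sum_{i=1}^k\big|(U^\top h)_i\,(U^{-1}z(x))_i\big|\le\delta^{-A}\,|h\cdot z(x)| .
$$

*Proof.* **Step 1: one variable.** We prove the following claim by induction on $k$. Up to finitely many points, $(0,1)$ splits into at most $C$ intervals, each carrying a basis $\mu_1,\dots,\mu_k$. The intervals and bases are definable in $\alpha$. Write $z(t)=\sum_i\zeta_i(t)\mu_i$ on each interval. Then for every $h$ there is a set $\Sigma_h$ of at most $C$ points, containing all endpoints, such that
$$
\sum_i|\zeta_i(t)|\,|h\cdot\mu_i|\le C\operatorname{dist}(t,\Sigma_h)^{1-k}\,|h\cdot z(t)|\qquad(t\notin\Sigma_h).\tag{2}
$$

The case $k=1$ is trivial. For $k\ge2$, subdivide so that on each interval either $z=0$, or $z$ is $C^2$ and has a nowhere vanishing coordinate. If $z=0$, any basis works. Otherwise we may assume that the first coordinate is $1$, because (2) is unchanged when $z$ is divided by a scalar function.

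Then $z'$ takes values in $\{0\}\times\mathbb R^{k-1}$. Apply the induction hypothesis to $z'$, and let $\mu_2,\dots,\mu_k$ be the basis on one of the resulting intervals. Write $z=e_1+\sum_{i\ge2}g_i\mu_i$. Subdivide again, so that on each interval $I$ every $g_i'$ has constant sign and monotone modulus.

Let $c_i$ be the limit of $g_i$ at the end of $I$ where $|g_i'|$ is smaller. It is finite, since $g_i'$ is bounded near that end. Set
$$
\mu_1=e_1+\sum_{i\ge2}c_i\mu_i,\qquad \zeta_1=1,\qquad \zeta_i=g_i-c_i\quad(i\ge2).
$$
If $I'\subset I$ is an interval of length $\eta$ with endpoint $t$, then
$$
|\zeta_i(t)|\le\frac1\eta\int_{I'}|g_i'|\qquad(i\ge2).\tag{3}
$$
Indeed, suppose by symmetry that $|g_i'|$ is nondecreasing, and let $a$ be the left end of $I$. Then $|\zeta_i(t)|=\int_a^t|g_i'|$ is at most the mean of $|g_i'|$ over $(a,t)$. This is at most its mean over $I'$, on whichever side of $t$ the interval $I'$ lies.

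Given $h$, let $f=h\cdot z$. Enlarge the set supplied by the induction to a set $\Sigma_h$ that contains all endpoints, and between whose points $f$ and $f'$ have constant signs. For $t\notin\Sigma_h$, put $\eta=\frac12\operatorname{dist}(t,\Sigma_h)$. Choose $I'$ on the side of $t$ where $|f|\le|f(t)|$, so that $\int_{I'}|f'|\le|f(t)|$. By (3) and the induction hypothesis,
$$
\sum_{i\ge2}|\zeta_i(t)|\,|h\cdot\mu_i|\le\frac1\eta\int_{I'}C\eta^{2-k}|f'|\le C\eta^{1-k}|f(t)| .
$$
Finally, $|h\cdot\mu_1|$ is at most $|f(t)|$ plus this sum. This proves (2).

**Step 2: several variables.** We claim that $z(x)=\sum_{i\le C}\zeta_i(x)\mu_i$ almost everywhere, where the functions $\zeta_i$ and the constant vectors $\mu_i$ are definable in $\alpha$, and that for each $h$
$$
\sum_i|\zeta_i(x)|\,|h\cdot\mu_i|\le\delta^{-A}|h\cdot z(x)|\tag{4}
$$
outside a set of measure at most $\delta$.

For $d=1$, list the bases of all intervals in Step 1 and extend their coefficients by zero. Then (4) follows from (2).

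For $d>1$, write $x=(t,\bar x)$ and treat $\bar x$ as a parameter. This gives $z=\sum_i\zeta_i(t,\bar x)\mu_i(\bar x)$. Apply the claim in dimension $d-1$ to each definable map $\mu_i(\bar x)$, and substitute. The two factors in (4) multiply. By Fubini's theorem the exceptional set has measure at most $C\delta$. Rescaling $\delta$ and increasing $A$ proves the claim.

**Step 3: passing to bases.** Add the standard basis to the list of vectors $\mu_i$, and let $U_1,\dots,U_T$ be all bases drawn from this list, with repetitions if needed. Fix $x$ and $h$ satisfying (4).

If the vectors with nonzero coefficients are dependent, move the coefficients along a linear relation between them. Until a coefficient vanishes, the left side of (4) is affine and nonnegative. We can therefore make a coefficient vanish without increasing it. Repeating this leaves independent vectors, which extend to one of the listed bases. $\square$

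**Lemma 3.** *Let $y$ belong to a definable family of $C^1$ functions on open subsets $O\subset\Omega$. There is a set $Z\subset\mathbb R$ of at most $C$ points such that*
$$
\operatorname{dist}(y(x),Z)\le C|\nabla y(x)|\qquad\text{for all }x\in O.
$$

*Proof.* For $t\in y(O)$, let $w(t)=\inf\{|\nabla y(x)|:y(x)=t\}$. For $\epsilon>0$, select definably a point $x_\epsilon(t)$ with $y(x_\epsilon(t))=t$ and $|\nabla y(x_\epsilon(t))|\le w(t)+\epsilon$. Its coordinates lie in $[0,1]$, so (F2) gives $\int|x_\epsilon'|\le C$. The chain rule gives $1\le(w+\epsilon)|x_\epsilon'|$ except at finitely many points. Hence $\int_{y(O)}(w+\epsilon)^{-1}\le C$.

Split $y(O)$ into at most $C$ points and intervals on which $w$ is monotone. Let $Z$ consist of these points and the finite endpoints. Suppose $t$ lies in one of the intervals, and let $c$ be the end where $w$ is smaller. Integration between $c$ and $t$ gives $|t-c|\le C(w(t)+\epsilon)$. Thus $c$ is finite, and letting $\epsilon\to0$ completes the proof. $\square$

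Define
$$
\lg t=\operatorname{sgn}(t)\log(1+|t|).
$$
This function is increasing, $C^1$ and $1$-Lipschitz, with derivative $e^{-|\lg t|}$. For $c=(c_0,\dots,c_{J-1})\in\mathbb R^J$, define $\Psi_c(t)=t_J$ by
$$
t_0=t,\qquad t_{j+1}=\lg(t_j-c_j).
$$

In the next two lemmas, $v$ belongs to a scalar elementary family. We put $y=y_0=\log|v|$ and $y_{j+1}=\lg(y_j-c_j)$. These functions are considered on the open set $O\subset(0,1)^d$ where $v$ is defined and nonzero.

**Lemma 4.** *There is an integer $J_0$ such that, for all parameters, all $c_0,\dots,c_{J_0-1}$ and all $K>0$, the set $\{x\in O:|\nabla y_{J_0}(x)|>K\}$ has measure at most $C/K$.*

*Proof.* Let $w_1,\dots,w_q$ list the coordinates of $x$, all intermediate results in the computation of $v$, and the reciprocals of all divisors. Along any segment, each $w_i'$ is a polynomial of bounded degree in $w_1,\dots,w_q$. Set $J_0=q+1$.

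Parametrize a segment in $O$ affinely by $(0,1)$, and let $u_j=y_j'$. We show that $|u_{J_0}|\ge M$ cannot hold throughout $(0,1)$ once $M$ exceeds a constant. This suffices. Indeed, on each line in direction $i$, the set $\{|\partial_iy_{J_0}|>K/\sqrt d\}$ then consists of at most $C$ intervals of length at most $C/K$, and Fubini's theorem applies.

**Step 1: a hierarchy of derivatives.** We use a consequence of (F2). If a member $\phi$ of a definable family satisfies $|\phi|\le\epsilon$ on an interval of length $\asymp1$, then $|\phi'|\le C\epsilon$ on a subinterval of length $\asymp1$. To see this, take a subinterval where $\phi'$ has constant sign and monotone modulus, and keep the half where the modulus is smaller. We pass to such subintervals a bounded number of times.

Suppose $|u_{J_0}|\ge M$, with $M$ large. Since $u_j=e^{|y_{j+1}|}u_{j+1}$, all the $|u_j|$ are at least $M$. We may assume that no $y_j-c_j$ vanishes, so that all functions are smooth. Taking $\phi=1/u_j$ gives $|u_j'/u_j|\le(C/M)|u_j|$. Also,
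$$
\frac{u_j'}{u_j}=\pm u_{j+1}+\frac{u_{j+1}'}{u_{j+1}} .
$$
It follows that, for $j<J_0$,
$$
|u_j'/u_j|=(1+O(1/M))\,|u_{j+1}|,\qquad |u_{j+1}|\le(C/M)\,|u_j|.\tag{5}
$$

Put $g_0=u_0=v'/v$ and $g_{j+1}=g_j'/g_j$. We claim that $|g_j|=(1+O(1/M))|u_j|$ for $j\le J_0$. If this holds for some $j<J_0$, then taking $\phi=\log|g_j/u_j|$ gives $g_{j+1}=u_j'/u_j+O(1/M)$, and (5) proves it for $j+1$. Thus, on an interval $I$ of length $\asymp1$,
$$
|g_j|\ge M/2\quad(j\le J_0),\qquad |g_{j+1}|\le(C/M)|g_j|\quad(j<J_0).\tag{6}
$$

**Step 2: an algebraic relation.** Each $g_j$ has the form $F_j(w)/G_j(w)$, where $F_j,G_j$ are polynomials of bounded degree whose values do not vanish on $I$. Consider the polynomials
$$
\prod_{j=0}^{q}F_j^{\nu_j}G_j^{\Delta-\nu_j},\qquad \nu\in\{0,\dots,\Delta\}^{q+1}.
$$
There are $(\Delta+1)^{q+1}$ of them, in a space of dimension at most $(C\Delta+1)^q$. For a large constant $\Delta$ they are dependent. Hence there is a nontrivial relation $\sum_\nu a_\nu g^\nu=0$ on $I$, where $g^\nu=\prod_jg_j^{\nu_j}$.

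At every point of $I$, the two largest terms of this relation have moduli within a constant factor of each other. But for distinct $\nu,\nu'$, the derivative of $\log|g^\nu/g^{\nu'}|$ is $\sum_j(\nu_j-\nu_j')g_{j+1}$. By (6), its first nonzero term dominates, so its modulus is at least $M/4$. Each pair of terms is therefore comparable only on a set of length $O(1/M)$. For large $M$ these sets cannot cover $I$, a contradiction. $\square$

**Lemma 5.** *There is an odd integer $J$ such that every member $v$ has a list of $T$ vectors $c\in\mathbb R^J$ with the following property. For every $t\in\mathbb R$ and $\delta\in(0,1/2]$, and all $x\in O$ outside a set of measure at most $\delta$, some listed $c$ satisfies*
$$
|\Psi_c(y(x))|\le\delta^{-A},\qquad |\Psi_c(y(x))-\Psi_c(t)|\ge\delta^{A}\min\{1,|y(x)-t|\}.
$$

*Proof.* Take an odd $J>J_0$. Given $c_0,\dots,c_{j-1}$, allow $c_j$ to be $0$ or any element of the set $Z$ that Lemma 3 assigns to $y_j$. This produces a bounded list of vectors $c$.

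Let $K=C_1/\delta$, where $C_1$ is a large constant. Discard $x$ if $|\nabla y_{J_0}(x)|>K$ for some listed $c$. By Lemma 4, this removes measure at most $\delta/2$.

For a remaining $x$, choose $c_0,c_1,\dots$ successively, each as the point of its set $Z$ nearest to the current value $y_j(x)$. Stop after choosing $c_j$ at the first index $j$ with $|\nabla y_j(x)|\le K$, and set all later entries to $0$. Then $j\le J_0$, and Lemma 3 gives $|y_j(x)-c_j|\le CK$. If $j\ge1$, it also gives
$$
|\nabla y_j(x)|=\frac{|\nabla y_{j-1}(x)|}{1+|y_{j-1}(x)-c_{j-1}|}\ge\frac1{1+C}.
$$

The set where this last inequality holds and $|y_j-t_j|\le1/K$ has measure $O(1/K)$. Indeed, at each of its points some partial derivative is bounded away from zero. On lines in that direction, the corresponding part of the set consists of boundedly many intervals of length $O(1/K)$. Discard these sets for all listed $c$ and all $j$. For large $C_1$, this removes measure at most $\delta/2$.

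Whether $j=0$ or $j\ge1$, we now have
$$
|y_j(x)-t_j|\ge K^{-1}\min\{1,|y(x)-t|\}.
$$
Finally, $|a|\le CK$ implies $|\lg a|\le CK$ and $|\lg a-\lg b|\ge\min\{1,|a-b|\}/(2+CK)$. Apply this $J-j$ times, starting from $a=y_j(x)-c_j$ and $b=t_j-c_j$. $\square$

The next lemma counts the possible values of iterated logarithms of rational functions.

**Lemma 6.** *Fix $\Delta\ge1$ and an odd $J$. Let $\Gamma\ge2$, and let $N,P,K\le\Gamma$ be positive integers. For $p\in[P]$, let $\psi_p=F_p/G_p$, where $F_p,G_p$ are integer polynomials in $\theta\in\mathbb R^N$ of degree at most $\Delta$ and length at most $\Gamma$. Let $c^p\in\mathbb R^J$ consist of $J$ prescribed coordinates of $\theta$. The set where no $F_p$ or $G_p$ vanishes splits into at most $\Gamma^{CN}$ classes, on each of which every quantity*
$$
\mathcal C_K\Psi_{c^p}\big(\log|\psi_p(\theta)|\big)
$$
*varies by at most $1/K$.*

*Proof.* It suffices to obtain variation $O(1/K)$, since we can run the argument with a constant multiple of $K$.

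**Step 1: there are only $O(N)$ scales.** Choose an integer $a$ with $2^a\ge2e(a\Delta+1)$. Set
$$
N'=aN,\qquad M=K+\lceil2N'\log(4\Gamma)\rceil,\qquad t_p=\log|\psi_p(\theta)| .
$$
We claim that there are no indices $p_1,\dots,p_{N'}$ for which the numbers $s_b=|t_{p_b}|$ satisfy $s_1>M$ and $s_{b+1}>3s_b$.

Suppose there were, and consider the $2^{N'}$ polynomials
$$
\prod_{b\in I}F_{p_b}\prod_{b\notin I}G_{p_b},\qquad I\subset[N'].
$$
Their coefficients have modulus at most $\Gamma^{N'}$. The number of monomials they can involve is at most
$$
\binom{\Delta N'+N}{N}\le\big(e(a\Delta+1)\big)^N\le2^{N'}/2.
$$
By (F5), there are integers $n_I$, not all zero, with $|n_I|\le(2\Gamma)^{N'}$ and
$$
\sum_In_I\prod_{b\in I}\psi_{p_b}(\theta)=0.
$$
By the growth of the $s_b$, the moduli of any two of these products differ by a factor greater than $e^{M/2}>(4\Gamma)^{N'}$. The largest product with $n_I\ne0$ therefore exceeds all other terms combined. This is a contradiction.

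Now choose $s_1$ as the least $|t_p|>M$, and $s_{b+1}$ as the least $|t_p|>3s_b$. The process stops before $N'$ steps. After padding, we have positive numbers $s_1,\dots,s_{N'}$, depending on $\theta$, such that every $|t_p|>M$ lies in some $[s_b,3s_b]$.

**Step 2: one application of $\lg$.** Introduce new variables $q_b=e^{s_b/K}$. Compare each $|\psi_p|$ with the constants $e^{j/K}$ for $|j|\le KM$, and with the powers $q_b^j$ for $|j|\le3K$. After squaring and clearing denominators, these comparisons are the signs of $\Gamma^C$ polynomials of degree at most $\Gamma^C$ in $(\theta,q)$. By (F4), they define at most $\Gamma^{CN}$ classes.

Fix a class and an index $p$. If $|t_p|\le M$, the class determines $t_p$ to within $1/K$. Otherwise it determines the sign of $t_p$, an index $b$ and an integer $j\in[K,3K)$ such that $js_b/K\le|t_p|\le(j+1)s_b/K$. Since $M\ge K$, in this case
$$
\lg t_p=\pm\big(\log s_b+\log(j/K)\big)+O(1/K).
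$$
Put $\tau_b=\log s_b$. In both cases,
$$
\lg\log|\psi_p(\theta)|=\lambda_p(\tau)+O(1/K),\tag{7}
$$
where the affine function $\lambda_p$ depends only on the class. Its linear part is $0$ or $\pm\tau_b$. Its constant term can be taken in $K^{-1}\mathbb Z$, with modulus at most $\Gamma^C$.

**Step 3: iteration.** Treat each number $e^{-c^p_j}$ as an additional variable. There are at most $N$ of these. Applying Steps 1 and 2 to $\psi_pe^{-c^p_0}$ puts the first stage of $\Psi_{c^p}(\log|\psi_p|)$ in the form (7).

Since $\lg$ is $1$-Lipschitz, replacing this stage by $\lambda_p(\tau)$ changes all later stages by $O(1/K)$. Use (F4) to fix the signs $\epsilon_p\in\{-1,1\}$ of $\lambda_p(\tau)-c^p_1$, counting zero as positive. Then
$$
\lg\big(\lambda_p(\tau)-c^p_1\big)-c^p_2=\log\Big[\big(1+\epsilon_p(\lambda_p(\tau)-c^p_1)\big)^{\epsilon_p}e^{-c^p_2}\Big].
$$
The expression in square brackets is a ratio of integer polynomials in $O(N)$ variables, of degree at most $2$ and length at most $\Gamma^C$. Neither polynomial vanishes at the points considered. So Steps 1 and 2 put the third stage in the form (7).

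Continue in this way through all odd stages up to $J$. Each round multiplies the number of variables by a constant and the number of classes by $\Gamma^{CN}$. For the final affine functions, record the signs of $\lambda_p(\tau)-j/K$ for $|j|\le K^2$. This determines the truncated values to within $O(1/K)$. $\square$

*Proof of Proposition 1.* **Step 1: auxiliary parameters.** Attach to each $\alpha_\rho$ an ordered list of $T$ matrices $U$ from Lemma 2. For $\rho=\rho(p)$ and each listed $U$,
$$
f_p(x;\omega)=\sum_{i=1}^ka_ib_i(x),\qquad a_i=(U^\top h_p(\theta))_i,\qquad b_i(x)=(U^{-1}z(x;\alpha_\rho))_i .
$$
Each ratio $b_i/b_j$ belongs to a fixed elementary family, whose parameters include two rows of $U^{-1}$. Attach to it an ordered list of vectors $c$ from Lemma 5. In total we have attached $O(R)$ real numbers to $\omega$.

Let $A$ be large enough for Lemmas 2 and 5. With a large constant $C_1$, set
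$$
\delta=\frac1{C_1\Gamma^2},\qquad Q=\lceil3k\delta^{-A}\rceil,\qquad \delta'=\frac\delta Q,\qquad K=\lceil8Q(\delta')^{-A}\rceil .
$$
The numbers $1/\delta$, $Q$, $1/\delta'$ and $K$ are all at most $\Gamma^C$.

**Step 2: the classes.** We take the common refinement of two partitions. Matrices and vectors attached to different $\omega$ are matched by their positions in the lists.

First, for each $\rho\in[R]$, apply Lemma 1 to the sets
$$
\{b_i>0\},\qquad\{b_i<0\},\qquad\{\Psi_c(\log|b_i/b_j|)>u/K\}\quad(u\in\mathbb Z,\ |u|\le K^2).
$$
This gives $\Gamma^{CR}$ classes in total. Within a class, outside a set of measure $O(R\delta)$, the signs of the $b_i(x)$ are fixed. Moreover, whenever $b_i(x)b_j(x)\neq0$, the value $\mathcal C_K\Psi_c(\log|b_i(x)/b_j(x)|)$ varies by at most $1/K$.

Second, the $a_i$ are integer polynomials in $\theta$ and the entries of the matrices $U$. Fix all their signs using (F4). Then apply Lemma 6 to all the functions $sa_j/(Qa_i)$ with $s\in[2Q]$ and $a_ia_j\ne0$, each paired with every vector $c$ attached to $b_i/b_j$. There are $N+O(R)$ variables and at most $\Gamma^C$ functions, so this gives $\Gamma^{C(N+R)}$ classes. Within a class, each $\mathcal C_K\Psi_c(\log|sa_j/(Qa_i)|)$ varies by at most $1/K$.

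**Step 3: the exceptional set.** Fix a class and one member $\omega$. Form the union of the boundary of $\Omega$ and the following sets:

- the exceptional set from Step 2;
- the exceptional sets of Lemma 2 for $\omega$, with accuracy $\delta$ and $h=h_p(\theta)$, for $p\in[P]$;
- the exceptional sets of Lemma 5 for $\omega$, with accuracy $\delta'$, $v=b_i/b_j$ and $t=\log|sa_j/(Qa_i)|$, for all $p,U,i,j,s$.

Its measure is $O(R\delta+P\delta+PQ\delta')$, which is at most $1/\Gamma$ when $C_1$ is large.

**Step 4: agreement of signs.** Let $x$ lie outside this set, and let $p\in[P]$. Use a tilde for the quantities of any other member $\tilde\omega$ of the class. Choose $U$ such that
$$
\sum_i|a_ib_i(x)|\le\delta^{-A}|f_p(x;\omega)|.
$$
The terms $a_ib_i(x)$ and $\tilde a_i\tilde b_i(x)$ have the same sign $\epsilon_i$. If all these signs are zero, we are done. Otherwise let $j$ maximize $|a_jb_j(x)|$, and put
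$$
r_i=\frac{|a_ib_i(x)|}{|a_jb_j(x)|}\in[0,1],\qquad \tilde r_i=\frac{|\tilde a_i\tilde b_i(x)|}{|\tilde a_j\tilde b_j(x)|}.
$$
Then $|\sum_i\epsilon_ir_i|\ge\delta^A>2k/Q$. It therefore suffices to prove $|\tilde r_i-r_i|\le2/Q$ for each $i\ne j$ with $\epsilon_i\ne0$.

Take $s\in[2Q]$ with $|r_i-s/Q|\ge1/Q$, and put $y=\log|b_i(x)/b_j(x)|$ and $t=\log|sa_j/(Qa_i)|$. Then $y-t=\log r_i-\log(s/Q)$ has modulus at least $1/(2Q)$. By Lemma 5 and the choice of $K$, some listed $c$ satisfies
$$
|\Psi_c(y)|\le K-1,\qquad|\Psi_c(y)-\Psi_c(t)|\ge4/K .
$$
The truncations of these two numbers at level $K$ still differ by at least $4/K$. By Step 2, each changes by at most $1/K$ on passing to $\tilde\omega$, so their order is preserved. Since $\mathcal C_K\Psi_{\tilde c}$ is nondecreasing, $\tilde y-\tilde t$ has the sign of $y-t$.

Thus $\tilde r_i$ and $r_i$ lie on the same side of $s/Q$. Taking $s=\lceil Qr_i\rceil+1$ gives $\tilde r_i\le r_i+2/Q$. If $r_i\ge2/Q$, taking $s=\lfloor Qr_i\rfloor-1$ gives $\tilde r_i\ge r_i-2/Q$. If $r_i<2/Q$, this last inequality is trivial. $\square$

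*Proof of Theorem 1.* **Step 1: activation patterns.** For a network and an input $x$, let $\pi_l(x)$ record which ReLU units in layers $1,\dots,l$ have positive input, at each token. To *freeze* a pattern means to replace each of these units by the identity or by zero, as the pattern prescribes.

A frozen feed-forward sublayer acts on each token by an affine map of $\mathbb R^D$. It is therefore described by $O(1)$ numbers, whatever its width. Consequently, when the layers before $l$ are frozen,
$$
(Y_l,1)=z_l(x;\alpha)\in\mathbb R^{Dn+1},
$$
where $z_l$ is a fixed elementary family and $\alpha$ depends on the weights and the pattern. This family is defined everywhere, since softmax denominators are positive.

For each frozen pattern of the earlier layers, the $nW_l$ activation conditions in layer $l$ define sets from a fixed definable family in $\mathbb R^d$. By (F3) and induction, for any one network,
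$$
|\pi_l(\Omega)|\lesssim(W_1\cdots W_l)^d.\tag{8}
$$

**Step 2: refinement by layers.** Let $\Gamma=(VB/\delta)^{C_1}$, with $C_1$ a large constant. For $l=0,\dots,L$, we split all weight configurations into at most $\Gamma^{ClV}$ classes. Within each class, all networks will have the same $\pi_l(x)$ outside a common set of measure at most $l/\Gamma$.

For $l=0$ there is nothing to prove. Fix a class for $l-1$, and let $\mathcal S$ be the set of patterns $\pi_{l-1}$ of one of its members. By (8), $|\mathcal S|\lesssim N^{dL}$. Put $l'=\min\{l,\ell\}$. The patterns in $\mathcal S$ have only
$$
R\lesssim(W_1\cdots W_{l'-1})^d\le V
$$
distinct restrictions to the layers before $l'$. For every network, freezing these restrictions gives parameters $\alpha_1,\dots,\alpha_R$ of the family $z_{l'}$.

Freeze a pattern in $\mathcal S$, and choose a token and a unit of layer $l$. No attention sublayer lies between $Y_{l'}$ and this unit. Its input therefore equals $h(\theta)\cdot z_{l'}(x;\alpha_\rho)$, where $\theta$ is the vector of network weights and $\rho$ labels the restriction of the pattern. The coordinates of $h$ are integer polynomials of bounded degree and length at most $N^C$.

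There are at most $N^C$ such expressions. Apply Pro position 1 to all of them, and pull its partition back to the weights. Outside the previous exceptional set, all members of the class share a pattern in $\mathcal S$, so the corresponding frozen expressions give their true unit inputs. Outside the new exceptional set, the signs of these inputs agree. This completes the induction.

**Step 3: the output.** Let $M=\lceil8/\delta\rceil$. Apply the same refinement once more, with $l'=\ell$, to the expressions $Mf(x)-j$ for integers $|j|\le M\lceil B\rceil$. We obtain at most $\Gamma^{CV}$ classes. In each class, the truncated outputs differ by at most $1/M$ outside a common set $\Omega_0$ of measure at most $(L+1)/\Gamma$.

For any member $f_0$, all truncated outputs of the class thus lie between the functions
$$
\mathcal C_Bf_0\pm\big(M^{-1}+2B\,\mathbf 1_{\Omega_0}\big).
$$
This bracket has size at most $2/M+4B(L+1)/\Gamma\le\delta$. $\square$

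### 4.2 Proof of Theorem 2

**Step 1: the lower bound.** It suffices to treat $p=1$. For small $\epsilon$, covering $\mathcal H^\gamma$ by $L^1$-balls of radius $2\epsilon$ requires at least $\exp(c\epsilon^{-d/\gamma})$ balls [8].

Suppose each $f^*\in\mathcal H^\gamma$ is within $\epsilon$ of a member of $\mathcal F$. Truncation at a constant level $B\ge1$ that bounds all of $\mathcal H^\gamma$ does not increase this error. Theorem 1 then gives
$$
\epsilon^{-d/\gamma}\lesssim V\log(V/\epsilon).
$$
This fails for $\epsilon=c'(V\log V)^{-\gamma/d}$ when the constant $c'>0$ is small enough.

**Step 2: case (A).** The construction in [14, Section 4.1] has a feed-forward layer of width at most $2d(K+1)$, then one attention head of size $1$, then a feed-forward layer of width at most $5nK^d$. Its error is $O(K^{-\gamma})$ in $L^p$ for $p<\infty$. Setting the first attention sublayer to the identity places it in (A), where $N\asymp K^d$.

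**Step 3: cases (B) and (C).** We use the following theorem of Yang and Zhou [30], transferred from the ball to the cube by extension and scaling. If $\nu\ge1$ is an integer and $\gamma<(d+2\nu+1)/2$, then each $f^*\in\mathcal H^\gamma$ is within uniform distance $O(W^{-\gamma/d})$ of a function
$$
\sum_{i=1}^Wa_i\,\sigma_R(w_i\cdot x+b_i)^\nu.\tag{9}
$$
Take $\nu=1$ in case (B), and a sufficiently large odd $\nu$ in case (C). It remains to show that (9), with $W=W_L$, is a uniform limit of members of $\mathcal F$.

Embed token $j$ together with the $j$-th standard basis vector of $\mathbb R^n$ and a fixed number of zero coordinates. In the first layer, let head $h\in[n]$ give score $\kappa$ to position $h$ and score $0$ to the others. It uses the token as its value and writes into a separate block of coordinates. As $\kappa\to\infty$, every token receives a uniformly accurate copy of the whole input $x$. The feed-forward sublayer can then form (9) with $\nu=1$, which proves (B).

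For (C), consider a head in the second layer whose key and value both equal the indicator of position $1$. Let its query be an affine function $s$ of the stored input. It returns
$$
\varphi(s)=\frac{e^s}{e^s+n-1}.
$$
Choose $b$ with $\varphi^{(j)}(b)\ne0$ for all $j\le\nu$. As in the classical argument [21], divided differences of $\lambda\mapsto\varphi(\lambda w\cdot x+b)$ at $0$ converge uniformly to nonzero multiples of $(w\cdot x)^j$. Finitely many such powers span the polynomials of degree at most $\nu$. Hence a fixed number of heads stores all monomials of degree at most $\nu$, to any accuracy.

Since $\nu$ is odd, $\sigma_R(u)^\nu=\sigma_R(u^\nu)$. The last feed-forward sublayer can therefore form (9) from these monomials. All unused sublayers are set to the identity. $\square$

### 4.3 Proof of Theorem 3

Write $B=B_m$, and let $\mathbb P_m$ be the empirical measure of the windows. Let $\|\cdot\|_m$ and $\langle\cdot,\cdot\rangle_m$ be the empirical norm and inner product.

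**Step 1: finite classes.** For a finite class $\mathcal G$ of functions with values in $[0,a]$, we claim that
$$
\mathbb E\max_{g\in\mathcal G}(\Pi g-2\mathbb P_mg)_++\mathbb E\max_{g\in\mathcal G}(\mathbb P_mg-2\Pi g)_+\lesssim a\Big(\frac{b\log(2|\mathcal G|)}m+\beta(b)\Big).\tag{10}
$$
On $[0,1]$ we have $e^{-u}\le1-u/2$ and $e^{u/2}\le1+u$. Hence $\exp((\Pi g-2g)/(2a))$ and $\exp((g-2\Pi g)/(2a))$ both have $\Pi$-mean at most $1$. For $m'$ independent windows, Jensen's inequality then bounds each expectation in (10) by $2a\log(1+|\mathcal G|)/m'$.

Split the time indices into residue classes modulo $b+n-1$. By Berbee's lemma [6], the windows in one class can be coupled with independent copies, each differing from its original with probability at most $\beta(b)$. The coupling changes each expectation by at most $2a\beta(b)$. Averaging over the residue classes, with weights proportional to their sizes, proves (10) by convexity.

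**Step 2: the oracle inequality.** By Theorem 1, cover $\mathcal C_B\mathcal F$ by at most $e^{\Xi}$ brackets of size at most $m^{-2}$, where $\Xi\asymp V\log(mV)$. We may take their endpoints in $[-B,B]$. Let $[\hat g_-,\hat g_+]$ be a bracket containing $\hat g=\mathcal C_B\hat f_m$, and set
$$
\eta=\frac{b\,\Xi}m+\beta(b).
$$
Applying (10) to the functions $g_+-g_-$, and using the bounded density, gives
$$
\mathbb E\,\mathbb P_m(\hat g_+-\hat g_-)\lesssim B\eta.\tag{11}
$$

Fix $f\in\mathcal F$. Let $\xi$ be the maximum of $2\langle\varepsilon,g\rangle_m-\frac12\|g\|_m^2$ over $g=0$, $g=f^*-f$ and all functions $g=g_--f^*$. Conditionally on the covariates, the exponential of $(m-n+1)/(4\sigma^2)$ times each of these expressions has mean at most $1$. Therefore $\mathbb E\xi\lesssim\Xi/m$.

For large $m$, the event $\max_t|y_t|\le B$ has probability at least $1-1/m$. On this event, truncation does not increase the empirical loss, so
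$$
\mathcal R_m(\hat g_-)\le\mathcal R_m(f)+4B\,\mathbb P_m(\hat g_+-\hat g_-)+1/m .
$$
Expanding both losses around $f^*$ yields
$$
\tfrac12\|\hat g_--f^*\|_m^2\le\tfrac32\|f-f^*\|_m^2+2\xi+4B\,\mathbb P_m(\hat g_+-\hat g_-)+1/m .
$$
Off the event, the left side is $O(B^2)$. Taking expectations and using (11), we get
$$
\mathbb E\|\hat g_--f^*\|_m^2\lesssim\|f-f^*\|_{L^2(\Pi)}^2+B^2\eta .
$$
Applying (10) to the functions $(g_--f^*)^2$ gives the same bound for $\mathbb E\|\hat g_--f^*\|^2_{L^2(\Pi)}$. Finally, $\|\hat g-\hat g_-\|^2_{L^2(\Pi)}\lesssim Bm^{-2}$. Taking the infimum over $f$ proves (1).

**Step 3: the rates.** In cases (A)–(C) we have $V\asymp N$, and Theorem 2 bounds the first term of (1) by $O(N^{-2\gamma/d})$.

For independent tokens, take $b=1$. Under geometric mixing, take $b\asymp(\log m)^{1/r}$, large enough that $\beta(b)\lesssim1/m$. Under algebraic mixing, take $b\asymp(m/N)^{1/(r+1)}$, which gives
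$$
\mathcal E_m\lesssim N^{-2\gamma/d}+(N/m)^{r/(r+1)}(\log m)^3 .
$$
Substituting the stated values of $N$ proves the three bounds. $\square$
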